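# A Buffer Threshold for Data-Driven CuSum Tests in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the delay of data-driven CuSum tests in hidden Markov models (HMMs) depends on the buffer size. The increments of the test are arbitrary fixed functions of the last $m$ samples of the observed stream and of a reference stream. The models are uniformly ergodic, with at most $k\ge2$ hidden states, $q$ output letters and emission probabilities $O(1/q)$. The change moves the law of $2k-1$ consecutive outputs by at least a small fixed amount in total variation. We study the limiting ratio of the worst-case average detection delay (WADD) to the logarithm of the average run length (ARL). Its minimax value is $\Theta(q^{2k-1}/m)$ for $m_0\le m\le c_0q$ and $\Theta(1)$ for $m\ge C_0q$, with constants independent of $m$ and $q$. Thus enlarging the buffer by a constant factor reduces the optimal ratio by a factor of order $q^{2k-2}$. Non-overlapping blocks attain both rates, the first in near-linear time and the second by exhaustive search. For $k\ge4$, a polynomial gap also holds for arbitrary deterministic rules that keep the buffer and a small number of further bits.

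## I. Introduction

Quickest change detection (QCD) asks for an alarm soon after the law of a data stream changes, subject to a constraint on false alarms. In the data-driven version, neither law is known, and the detector receives a reference stream from the pre-change model instead.

Zhang, Sun, Herrera and Zou [1] gave a test for this problem in uniformly ergodic HMMs. It fills a buffer with $m$ samples, computes a maximum mean discrepancy (MMD) against the reference, adds this to a CuSum statistic, and empties the buffer. They prove that the WADD is $O(\log\mathrm{ARL})$, which has the order of Lai's lower bound [2].

This leaves the coefficient of $\log\mathrm{ARL}$ open. One could try to reduce it with another kernel, higher-order marginals, overlapping blocks, or a different statistic altogether. We determine, up to constant factors and in the minimax sense, how much all of these can achieve.

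### A. Related Works

CuSum tests with kernel increments were developed for independent data in [3], for Markov chains in [4], for HMMs in [1], and for mixing processes in [5]. Their delay guarantees are upper bounds for particular statistics. When the pre-change law is known, CuSum tests that estimate the post-change law from a sliding window are first-order optimal as the window grows [6], [7]. The recent e-detectors of [8] allow both laws to be unknown and cover a Markov example, but do not impose a fixed buffer. We know of no earlier lower bound for HMMs over all increments of a given window length.

The closest lower bounds come from distribution testing. Huang, Kakade, Kong and Valiant [9] show that distinguishing a two-state HMM from independent uniform letters needs a sample size linear in the alphabet. That result concerns a single sample. It does not say how fast a test can accumulate evidence over many smaller buffers. For independent data, memory-limited uniformity testing has a smooth tradeoff of roughly $q/m$ samples [10]. Garg, Kothari and Raz [11] prove streaming lower bounds for planted parities when the memory is polynomially smaller than the number of variables. Our lower bounds allow a buffer of linear size.

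Several ingredients are borrowed:

- Collision statistics come from [12], and random sign perturbations from [13].
- Pairs of $k$-point distributions with $2k-2$ equal moments are standard in lower bounds for mixtures [14].
- Parities were embedded in HMMs in [15], [16].
- Section V uses the step-by-step divergence argument of [17] and a count of even covers in the spirit of [18].

### B. Major Contributions

We consider the class of HMMs and the CuSum tests with fixed increments defined in Section II. Let $\kappa_m$ be the minimax coefficient of $\log\mathrm{ARL}$ for buffer size $m$. We prove

$$
\kappa_m\asymp\begin{cases}q^{2k-1}/m,& m_0\le m\le c_0q,\\ 1,& m\ge C_0q.\end{cases}\tag{1}
$$

Putting $k=1$ in the first line would give the smooth tradeoff $q/m$. With two hidden states, the coefficient already falls from order $q^2$ to order one.

Below the threshold, a clipped, unbiased MMD on non-overlapping blocks is optimal up to a constant factor. No other kernel, order or statistic improves on it by more, and neither does overlapping the blocks. Above the threshold, a test that searches over quantizations of the alphabet has delay $O(m+\log\psi)$ at ARL $\psi$.

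The main new step is the lower bound. We modify the pre-change process on a fraction $O(m/q^{2k-1})$ of the time axis. Averaged over the unknown model, every window of the modified process has *exactly* the post-change law. A CuSum statistic that climbs after the change must therefore also climb on the modified process, which is not very unlikely before the change.

The exponent $2k-1$ concerns a single CuSum recursion. For $k\ge4$, Section V gives a weaker exponent for every deterministic rule with a buffer and $S$ further bits.

## II. Problem Formulation

Fix $k\ge2$, $R\ge1$, $\lambda\in(0,1)$ and $B\ge2$. Put

$$r=2k-1,\qquad \beta=\frac1{1-\lambda},$$

and fix $0<\varepsilon\le(1-\lambda)(\lambda/4)^r$. Constants denoted by $C$, $C_i$, $c_i$ and $m_0$ are positive and depend only on these parameters. The alphabet $\mathcal A$ has even size $q=2h$.

A *model* $P$ consists of a transition matrix $K$ on at most $k$ hidden states, with invariant law $\pi_P$, and emission probabilities $\phi(a|z)$. For all $z,a,t$ we require

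$$
\mathrm{TV}\big(K^t(z,\cdot),\pi_P\big)\le R\lambda^t,\qquad \phi(a|z)\le B/q.\tag{2}
$$

Let $P_j$ be the stationary law of $j$ consecutive outputs. A pair of models $(P,Q)$ on the same hidden space is *admissible* if

$$\mathrm{TV}(P_r,Q_r)\ge\varepsilon .$$

The order $r$ is natural because two $k$-state HMMs that agree on words of length $2k-1$ have the same output law [19].

The observed stream $\{X_t\}$ follows $P$ before an unknown time $\tau$. From time $\tau$ on, it uses the transitions and emissions of $Q$. An independent reference stream $\{Y_t\}$ always follows $P$. Both hidden chains start from $\pi_P$. Write $O_t=(X_t,Y_t)$ and $\mathcal F_t=\sigma(O_1,\dots,O_t)$. For a stopping time $T$, define

$$
\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad
\mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].
$$

All our results remain true if $\mathcal F_t$ also contains the hidden states in the definition of WADD, as it does in [1].

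### A. Window Rules

A *window rule* of size $m$ is a periodic sequence $g=(g_t)$ of functions $g_t:(\mathcal A^2)^m\to\mathbb R$. Starting from $W_{m-1}=0$, it computes

$$
\xi_t=g_t(O_{t-m+1},\dots,O_t),\qquad W_t=(W_{t-1}+\xi_t)^+,
$$

and stops at $T(c)=\inf\{t\ge m:W_t>c\}$.

Period one gives overlapping blocks. A *block rule* has period $m$ and $g_t=0$ unless $m$ divides $t$. The test of [1] is a block rule, whatever its kernel and order.

As in [1], the increments stay fixed while the threshold grows. Define

$$
\kappa(g)=\sup_{(P,Q)}\ \limsup_{c\to\infty}\frac{\mathrm{WADD}(T(c))}{\log\mathrm{ARL}(T(c))},\qquad \kappa_m=\inf_g\kappa(g).
$$

The supremum is over admissible pairs, and the infimum is over window rules of size $m$. The ratio is $\infty$ whenever the WADD is infinite.

## III. Two Block Rules

Let $n=\lfloor m/r\rfloor$. Cut the first $nr$ observed letters of a block into words $U_1,\dots,U_n\in\mathcal A^r$. Cut the reference letters into $V_1,\dots,V_n$ in the same way. We analyze both rules with the following standard lemma.

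**Lemma 1.** Suppose the score $\xi$ of a block satisfies $|\xi|\le2$. Suppose that, for some $\theta,\gamma>0$ and all values of the hidden states just before the block,

- $\mathbb E e^{\theta\xi}\le1$ for a pre-change block;
- $\mathbb E\xi\ge\gamma$ for a wholly post-change block.

Then $\mathrm{ARL}(T(c))\ge me^{\theta c}$ and $\mathrm{WADD}(T(c))\le m\big(1+(c+2)/\gamma\big)$. If this holds for all admissible pairs, then $\kappa(g)\le m/(\theta\gamma)$.

*Proof.* Index the scores by block, and consider the Shiryaev–Roberts statistic

$$\Lambda_j=\sum_{i\le j}\exp\big(\theta(\xi_i+\dots+\xi_j)\big).$$

Under $\mathbb P_\infty$, the process $\Lambda_j-j$ is a supermartingale, and $\Lambda_j\ge e^{\theta c}$ at the alarm. Optional stopping gives the ARL bound.

A wholly post-change block begins within $m$ steps of $\tau$. From there, the sum of the scores minus $\gamma$ per block is a submartingale. The sum is at most $c+2$ when it first exceeds $c$, so this takes at most $(c+2)/\gamma$ blocks on average. The rule has stopped by then. ∎

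### A. Small Buffers

The unbiased estimate of the squared MMD for the kernel $\mathbf 1\{w=w'\}$ is proportional to

$$
\Gamma=\sum_{i<j}\big(\mathbf 1\{U_i=U_j\}+\mathbf 1\{V_i=V_j\}-\mathbf 1\{U_i=V_j\}-\mathbf 1\{U_j=V_i\}\big).
$$

Put $u=n^2/q^r$ and use the score

$$\xi=\operatorname{sign}(\Gamma)-\varepsilon^2u/2,\tag{3}$$

where $\operatorname{sign}(0)=0$. Sorting the words computes it in $O(m\log m)$ operations.

**Theorem 1.** For $m_0\le m\le q$, the block rule (3) has $\kappa(g)\le Cq^{2k-1}/m$.

*Proof.* Proposition 1 in Appendix A gives $\mathbb P(\Gamma\ne0)\le2B^ru$ and

$$
\Big|\mathbb E\operatorname{sign}(\Gamma)-\binom n2\Delta^2\Big|\le C_1u/n .
$$

Here $\Delta=0$ before the change and $\Delta=\|P_r-Q_r\|_2$ after it. By the Cauchy–Schwarz inequality, $\|P_r-Q_r\|_2^2\ge4\varepsilon^2/q^r$.

Choose $m_0$ so that $n\ge\max\{2,4C_1/\varepsilon^2\}$. Then $\mathbb E\operatorname{sign}(\Gamma)$ is at most $\varepsilon^2u/4$ before the change and at least $3\varepsilon^2u/4$ after it. So we may take $\gamma=\varepsilon^2u/4$.

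Let $\theta=\varepsilon^2/(8B^r)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, a pre-change block satisfies

$$
\mathbb Ee^{\theta\operatorname{sign}(\Gamma)}\le1+\theta\varepsilon^2u/4+2B^r\theta^2u\le e^{\theta\varepsilon^2u/2}.
$$

Lemma 1 gives $\kappa(g)\le 32B^rmq^r/(\varepsilon^4n^2)\le Cq^r/m$. ∎

### B. Large Buffers

Let $\eta=\varepsilon/(2r)$ and $L=(\lfloor B/\eta\rfloor+1)^{2k}$. Let $\mathcal T$ be the family of functions

$$f(a_1,\dots,a_r)=\mathbf 1\{(\chi(a_1),\dots,\chi(a_r))\in E\},$$

where $\chi:\mathcal A\to[L]$ and $E\subseteq[L]^r$. Then $|\mathcal T|\le L^q2^{L^r}$. Use the score

$$
\xi=\begin{cases}+1,&\max_{f\in\mathcal T}\frac1n\sum_{i=1}^n\big(f(U_i)-f(V_i)\big)\ge\varepsilon/4,\\-1,&\text{otherwise.}\end{cases}\tag{4}
$$

**Theorem 2.** For $m\ge C_0q$, the block rule (4) has $\kappa(g)\le C$. For every $\psi>1$, one threshold gives $\mathrm{ARL}\ge\psi$ and $\mathrm{WADD}\le C(m+\log\psi)$ for all admissible pairs.

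*Proof.* Proposition 2 in Appendix B provides two facts. Each admissible pair has an $f\in\mathcal T$ whose mean under $Q_r$ exceeds its mean under $P_r$ by at least $\varepsilon/2$. Also, each empirical mean differs from its stationary mean by $\varepsilon/8$ or more with probability at most $2e^{-c_2n}$.

Put $\theta=c_2n/2$. Since $\log|\mathcal T|=O(q)$, we can choose $C_0$ so that

$$4|\mathcal T|e^{-c_2n}\le\tfrac12e^{-\theta}\le\tfrac14 .$$

Before the change, a union bound gives $\mathbb P(\xi=1)\le\frac12e^{-\theta}$. Hence $\mathbb Ee^{\theta\xi}\le\frac12+e^{-\theta}\le1$.

After the change, the separating function gives $\mathbb P(\xi=-1)\le4e^{-c_2n}\le\frac14$, so $\mathbb E\xi\ge\frac12$. Apply Lemma 1 with $\gamma=\frac12$ and $c=(\log\psi)/\theta$, noting that $m/\theta\le C$. ∎

## IV. Lower Bound for Window Rules

### A. The Hard Changes

Identify $\mathcal A$ with $[h]\times\{-1,1\}$, and call the two coordinates of a letter its *index* and its *label*. On the hidden states $\{0,\dots,k-1\}$, put

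$$
\pi_0(0)=\frac1r,\qquad \pi_0(z)=\frac2r\ \ (z\ge1),\qquad d(z)=\frac12\cos\frac{2\pi z}r .
$$

At each step the chain keeps its state with probability $\lambda$. Otherwise it *refreshes* by drawing a new state from $\pi_0$.

For $x\in\{-1,1\}^h$, let $P^x$ be the model with this chain and with emissions

$$\phi\big((i,s)\mid z\big)=\frac{1+s\,x_i\,d(z)}q .$$

It satisfies (2). The change we consider is $P^x\to P^{-x}$, which reverses all labels.

Under $\pi_0$, the variable $d$ has the law of $\frac12\cos(2\pi J/r)$ with $J$ uniform modulo $r$. Expanding the cosine into exponentials shows that $\mu_j=\mathbb E\,d^j$ equals $4^{-j}$ times the number of sequences in $\{-1,1\}^j$ whose sum is divisible by $r$. Hence

$$
\mu_j=0\ \text{ for odd }j<r,\qquad \mu_r=2\cdot4^{-r}.\tag{5}
$$

Consider the statistic $\prod_{t=1}^r s_tx_{i_t}$. A refresh at any of the times $2,\dots,r$ splits these $r$ times into pieces, one of which has odd length less than $r$. By (5), the statistic therefore has mean $\lambda^{r-1}\mu_r$ under $P^x$. It has the opposite mean under $P^{-x}$. Thus $\mathrm{TV}(P^x_r,P^{-x}_r)\ge\lambda^{r-1}\mu_r\ge\varepsilon$, and the pair is admissible.

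### B. Imitating the Change

Extend both streams to all integer times. A *position* is a pair consisting of a stream and a time. Each position $p$ independently receives a uniform index $I_p$ and, with probability $1-\lambda$, a refresh mark. We call the indices and marks the *skeleton*.

A *segment* is a run of positions in one stream, from one mark up to but excluding the next. Each segment independently draws a state $z$ from $\pi_0$. Given these draws, the labels $s_p$ are independent with means $x_{I_p}d(z)$.

Call a finite set $H$ of positions *closed* if both of the following hold:

1. Every index value occurs an even number of times in $H$.
2. For every segment $\sigma$, the number $|H\cap\sigma|$ is even or at least $r$.

Call $H$ *short* if its times lie among $m$ consecutive integers. A segment of the observed stream is *exposed* if it meets some short closed set in an odd number of positions. Exposure depends only on the skeleton.

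We define three stationary laws by negating the labels on certain segments of the observed stream.

| Law | Segments negated | Role |
|---|---|---|
| $\mathsf N_x$ | none | data with no change |
| $\mathsf A_x$ | all | data after the change |
| $\mathsf M_x$ | the exposed ones | imitation of the change |

**Lemma 2.** When $x$ is uniform on $\{-1,1\}^h$, the mixtures of $\mathsf A_x$ and of $\mathsf M_x$ give the same law to $(O_{t-m+1},\dots,O_t)$.

*Proof.* Condition on the skeleton, and let $F$ be the set of negated segments. For a set $H$ of positions in the window,

$$
\mathbb E\prod_{p\in H}s_p=\prod_{p\in H}x_{I_p}\ \prod_\sigma\mu_{|H\cap\sigma|}\ \prod_{\sigma\in F}(-1)^{|H\cap\sigma|}.
$$

Averaging over $x$ makes the first factor vanish unless condition 1 holds. By (5), the second factor vanishes unless condition 2 holds.

If both conditions hold, $H$ is short and closed. Every observed segment with $|H\cap\sigma|$ odd is then exposed, so the third factor is the same for the two laws. These moments determine the joint law of the labels. ∎

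Exposed segments are rare. Proposition 3 in Appendix C shows that, for $m\le c_0q$, a given observed position lies in an exposed segment with probability at most

$$\rho=C_2\,m/q^{r}.\tag{6}$$

**Theorem 3.** Let $g$ be any window rule of size $m\le c_0q$. There is an $x$ such that, for the change $P^x\to P^{-x}$,

$$
\liminf_{c\to\infty}\frac{\mathrm{WADD}(T(c))}{\log\mathrm{ARL}(T(c))}\ge\frac1{4\rho\log3}=\frac{q^{2k-1}}{Cm}.
$$

For every $m$, the same statement holds with the lower bound $1/(4\log3)$.

*Proof.* For a stationary law $\mathsf L$, let $\gamma(\mathsf L)$ be the mean increment, averaged over one period of $g$. Each of our three laws is a shift-equivariant function of an i.i.d. sequence, so it is ergodic under every power of the shift. Thus $n^{-1}\sum_{t=m}^n\xi_t\to\gamma(\mathsf L)$ almost surely.

By Lemma 2, $\sum_x\gamma(\mathsf M_x)=\sum_x\gamma(\mathsf A_x)$. Fix an $x$ with

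$$\gamma(\mathsf M_x)\ge\gamma(\mathsf A_x)=:\gamma .\tag{7}$$

When $\tau=1$, the data have law $\mathsf A_x$. The largest sum of consecutive increments up to time $n$ is then $n\gamma^++o(n)$ almost surely. Fatou's lemma gives

$$\liminf_{c\to\infty}\mathrm{WADD}(T(c))/c\ge1/\gamma^+.\tag{8}$$

*Case $\gamma>0$.* Let $n$ be the least multiple of the period that is at least $2c/\gamma$. Let

$$E=\Big\{\sum_{t=m}^n\xi_t>c\Big\},$$

and let $F_n$ count the observed positions at times $1,\dots,n$ that lie in exposed segments. By (6), (7) and the ergodic theorem,

$$\mathsf M_x(E\cap\{F_n\le2\rho n\})\ge\tfrac12$$

for large $c$.

The skeleton and hidden states have the same law under $\mathsf M_x$ and $\mathsf N_x$. Given them, the labels are independent. Since $|d|\le\frac12$, each negated label contributes a likelihood ratio of at most $3$. Therefore

$$\mathsf N_x(E)\ge\tfrac12\,3^{-2\rho n}.$$

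Now suppose there is no change, and divide time into stretches of length $n$. Whatever the past, both chains refresh at the first step of a stretch with probability $\beta^{-2}$. The stretch then has law $\mathsf N_x$. If the corresponding shift of $E$ occurs, the rule has stopped by the end of the stretch. Hence

$$
\mathrm{ARL}(T(c))\le2\beta^2n\,3^{2\rho n},\qquad
\limsup_{c\to\infty}\frac{\log\mathrm{ARL}(T(c))}c\le\frac{4\rho\log3}\gamma .
$$

Together with (8), this proves the bound.

*Case $\gamma\le0$.* By (8), $\mathrm{WADD}/c\to\infty$. Form the finite directed graph whose vertices record the time modulo the period and the last $m-1$ pairs of letters. Its edges correspond to the next pair and are weighted by the increments.

If no cycle has positive weight, then $W_t$ is bounded, and the WADD is infinite for large $c$. Otherwise, repeating a positive cycle gives a word of length $O(c)$ that forces an alarm whenever it occurs at the right phase. Each pair of letters has conditional probability at least $(2q)^{-2}$ given the past, so $\log\mathrm{ARL}=O(c)$. In both situations the ratio tends to infinity.

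For the last statement, repeat the proof with $\mathsf A_x$ in place of $\mathsf M_x$, with $F_n=n$ and with $\rho=1$. ∎

Theorems 1–3 together prove (1).

Subtracting an offset from the increments changes both sides of (7) equally. So the same $x$ works for every offset, and the bound holds even if the offset and threshold are tuned with knowledge of the true models.

The construction also limits every bounded kernel.

**Corollary 1.** Let $j\le c_0q$, and let $\mathcal K$ be a positive definite kernel on $\mathcal A^j$ with values in $[0,1]$. Some admissible pair has

$$\mathrm{MMD}_{\mathcal K}^2(P_j,Q_j)\le Cj^2/q^{2k-1}.$$

*Proof.* Use the construction with $m=j$, and evaluate $\mathcal K$ on the observed and reference words in one window. The squared MMD between $P^x_j$ and $P^{-x}_j$ is

$$\mathbb E_{\mathsf N_x}\mathcal K+\mathbb E_{\mathsf N_{-x}}\mathcal K-2\mathbb E_{\mathsf A_x}\mathcal K.$$

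By Lemma 2, its average over $x$ equals the average of $2(\mathbb E_{\mathsf N_x}\mathcal K-\mathbb E_{\mathsf M_x}\mathcal K)$. These two laws can be coupled to agree on the window unless it meets an exposed segment. The average is therefore at most $2j\rho$. ∎

The delay bound of [1] requires the MMD to exceed a bias term of order $m^{-1/2}$. For any kernel of fixed order, that bound can thus cover all admissible pairs only if $m=\Omega(q^{2k-1})$. Theorem 2 needs only $m=C_0q$.

## V. Rules With Additional Memory

Theorem 3 does not cover banks of CuSum statistics, or increments learned from older data. We now allow both, within a memory budget.

An *$(m,S)$-rule* holds the last $m$ pairs of letters and a register of $S$ bits. At each time $t$, it updates the register by an arbitrary deterministic function of $t$, the register and the buffer. It stops when the register reaches a designated absorbing value. The rule may depend on the target ARL $\psi$.

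The statistic of Theorem 2 is integer valued. That test is therefore a $(\lceil C_0q\rceil,S)$-rule with $S=O(\log(2+\log\psi))$, and its delay is $O(q+\log\psi)$.

**Theorem 4.** Let $k\ge4$, $\ell=\lfloor k/4\rfloor+1$ and $1\le m,S\le c_1q$. Suppose an $(m,S)$-rule has $\mathrm{ARL}\ge\psi>1$ for every pre-change model. Then

$$
1+\sup_{(P,Q)}\mathrm{WADD}\ge\frac1C\min\Big\{\sqrt\psi,\ (q/S)^{\ell/2}\log\psi\Big\}.
$$

For example, take $\psi=e^q$ and $S=O(\log q)$. A buffer of size $C_0q$ gives delay $O(q)$. A buffer of size $c_1q$ forces delay $\Omega\big(q\,(q/\log q)^{\ell/2}\big)$.

*Proof.* The hidden chain performs successive *attempts*. An attempt generates bits $w_1,\dots,w_\ell\in\{-1,1\}$, one per step, uniformly subject to $\prod_jw_j=1$. After each step it is abandoned with probability $1-\lambda$. A new attempt begins after abandonment or completion.

The state records the step number, the current bit and the product so far. This takes $2+4(\ell-2)+2=4\ell-4\le k$ states. Every state leads to a fresh start with probability at least $1-\lambda$, so the mixing condition in (2) holds.

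Before the change, every state emits a uniform letter. After the change, model $Q^x$ emits $(i,x_iw)$, where $i$ is uniform and $w$ is the current bit. The statistic $\prod_{t=1}^\ell s_tx_{i_t}$ has mean zero before the change. Afterwards its mean is the probability that these $\ell$ times form a complete attempt, which is at least $(1-\lambda)\lambda^{\ell-1}$. So these pairs are admissible.

Let $D$ be the supremum in the theorem, which we may assume finite, and put $n=\max\{1,\lceil2D\rceil\}$. Fix $\tau$ and an observed past on which the rule has not stopped. Compare two conditional laws: no change, and a change at $\tau$ to $Q^x$ with $x$ uniform. Under the second law, Markov's inequality shows that the rule stops by time $\tau+n-1$ with probability at least $\frac12$.

Let $\Sigma_t$ be the register and buffer after time $t$. It is a function of $\Sigma_{t-1}$ and $O_t$. With no change, $O_t$ is uniform and independent of $\Sigma_{t-1}$.

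By the chain rule and data processing, the Kullback–Leibler (KL) divergence of the second law of $\Sigma_t$ from the first grows at each step by at most

$$
\mathbb E\,\mathrm{KL}\big(\text{law of }O_t\text{ given }\Sigma_{t-1}\,\big\|\,\text{uniform}\big).\tag{9}
$$

Here the expectation and the conditional law refer to the second law. Proposition 4 in Appendix D bounds (9) by

$$\delta=2e(4\ell S/q)^{\ell/2}.$$

The divergence starts from zero, so it is at most $n\delta$ at time $\tau+n-1$.

Let $\alpha$ be the probability of stopping by that time with no change. Data processing gives $\frac12\log(1/\alpha)-\log2\le n\delta$, that is, $\alpha\ge\frac14e^{-2n\delta}$. This holds for every $\tau$ and every such past, so

$$\psi\le\mathrm{ARL}\le4ne^{2n\delta}.$$

Either $4n\ge\sqrt\psi$ or $4n\delta\ge\log\psi$. Since $n\le2D+1$, the theorem follows. ∎

## VI. Conclusion

For the HMM class of Section II and CuSum tests with fixed increments, the minimax coefficient of $\log\mathrm{ARL}$ has order $q^{2k-1}/m$ until the buffer reaches a constant fraction of the alphabet size. It becomes constant once the buffer is a large enough multiple of that size. Non-overlapping blocks are optimal up to constant factors in both ranges.

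We have not determined the behavior between $c_0q$ and $C_0q$, and we do not claim that the exponent in Theorem 4 is sharp. The rule (4) uses exhaustive search. The conditional hardness results of [16] for prediction suggest that this cost may be hard to avoid when $k$ is large.

## Appendix

### A. Proposition 1 and Proof

**Proposition 1.** Let $2\le n\le q$, and condition on any hidden states just before a pre-change or wholly post-change block. Put $\Delta=0$ in the first case and $\Delta=\|P_r-Q_r\|_2$ in the second. Then

$$
\mathbb P(\Gamma\ne0)\le2B^ru,\qquad\Big|\mathbb E\operatorname{sign}(\Gamma)-\binom n2\Delta^2\Big|\le C_1u/n .
$$

*Proof.* Given the hidden paths, the $2n$ words are independent, and each has all point masses at most $(B/q)^r$. Let $N$ be the number of equal pairs among them.

A given pair is equal with probability at most $(B/q)^r$. Two distinct pairs are both equal with probability at most $(B/q)^{2r}$, whether or not they share a word. Hence

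$$\mathbb EN\le2B^ru,\qquad\mathbb E[N(N-1)]\le4B^{2r}u^2 .$$

Since $|\Gamma|\le N$, the first claim follows. We also have $|\Gamma-\operatorname{sign}(\Gamma)|\le N(N-1)$. Finally, $u\le1/n$ because $n\le q$ and $r\ge3$. So replacing $\operatorname{sign}(\Gamma)$ by $\Gamma$ changes the mean by at most $4B^{2r}u/n$.

Consider words numbered $i<j$, from the same stream or from different streams. By (2), the joint law of the hidden paths beneath them is within $R(\lambda^i+\lambda^{j-i})$ in total variation of the product of the stationary laws. The conditional probability that the words are equal lies in $[0,(B/q)^r]$.

Under the product laws, each summand of $\Gamma$ has mean $\Delta^2$. Therefore

$$
\Big|\mathbb E\Gamma-\binom n2\Delta^2\Big|\le4R(B/q)^r\sum_{i<j}(\lambda^i+\lambda^{j-i})\le8R\beta B^r\,\frac un .\qquad∎
$$

### B. Proposition 2 and Proof

**Proposition 2.**

(a) Every admissible pair has an $f\in\mathcal T$ with $\mathbb E_{Q_r}f-\mathbb E_{P_r}f\ge\varepsilon/2$.

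(b) Let $U_1,\dots,U_n$ be consecutive words from a model $P$ started in any state. Let $f$ take values in $[0,1]$, and let $n\ge16R\beta/\varepsilon$. Then

$$\mathbb P\Big(\Big|\frac1n\sum_if(U_i)-\mathbb E_{P_r}f\Big|\ge\frac\varepsilon8\Big)\le2e^{-c_2n}.$$

*Proof.* (a) List the at most $2k$ emission laws of $P$ and $Q$ as $\phi_1,\phi_2,\dots$. Group the letters by the vector $(\lfloor q\phi_j(a)/\eta\rfloor)_j$. This gives at most $L$ cells; let $\chi$ name the cell.

Averaging each $\phi_j$ within cells moves it by at most $\eta/2$ in total variation. The word laws of the two averaged models are therefore at distance at least $\varepsilon-r\eta=\varepsilon/2$.

In both averaged models, a letter is uniform given its cell. So this distance equals the distance between the laws of the words of cells. Averaging leaves those laws unchanged. Take $E$ to be a set attaining their distance.

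(b) Condition on the hidden states and letters through word $i$. For $j>i$, (2) shows that the conditional mean of $f(U_j)$ is within $R\lambda^{j-i}$ of $\mathbb E_{P_r}f$.

Thus the Doob martingale of $\sum_jf(U_j)$ has increments bounded by $1+2R\beta$. Its initial value is within $R\beta\le n\varepsilon/16$ of $n\mathbb E_{P_r}f$. Azuma's inequality gives the claim with $c_2=\varepsilon^2/\big(512(1+2R\beta)^2\big)$. ∎

### C. Proposition 3 and Proof

**Proposition 3.** If $m\le c_0q$ with $c_0=1/(512\beta^2)$, the segment containing a given observed position is exposed with probability at most $C_2m/q^r$.

*Proof.* Let the position be $p_0$, in segment $\sigma_0$. Suppose that $\sigma_0$ meets a short closed set $H$ in an odd number of positions.

*Finding a witness.* Pair off the positions of $H$ so that paired positions have equal indices. Form a multigraph, with loops allowed, whose vertices are the segments meeting $H$ and whose edges are the pairs. The degree of $\sigma$ is $|H\cap\sigma|$.

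The component of $\sigma_0$ contains a second vertex of odd degree. Say it has $j+1$ vertices, where $j\ge1$. These two odd vertices have degree at least $r$, and every other vertex has degree at least $2$. So the component has at least

$$w=j+r-1$$

edges. Keep a spanning tree and $r-1$ further edges.

We obtain nonempty sets of positions $G_0,\dots,G_j$ with these properties:

- They lie in distinct segments, and $G_0\subseteq\sigma_0$.
- Their union is short and has $2w$ elements.
- Their union has a perfect matching in which matched positions have equal indices.

We bound the expected number of such witnesses.

*Counting witnesses.* Fix $j$. There are at most $4^w$ choices of the sizes $n_i=|G_i|$.

The sets $G_0\cup\{p_0\},G_1,\dots,G_j$ can lie in distinct segments only if each is within one stream and the intervals they span are disjoint. The probability is then at most $\lambda$ raised to the sum of their diameters. We sum this bound over the sets.

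For $G_0$, choose the rank of $p_0$ and then the $n_0$ nonnegative gaps between consecutive elements. This contributes at most $(n_0+1)\beta^{n_0}\le4^w\beta^{n_0}$.

For each other $G_i$, shortness leaves at most $4m$ choices of its first position once $G_0$ is fixed. Its gaps contribute at most $\beta^{n_i-1}$. The sets $G_1,\dots,G_j$ are unordered, so we may divide by $j!$.

There are $(2w-1)!!\le2^ww!$ matchings. The indices are independent of the marks, and each matching has equal indices on all its pairs with probability $h^{-w}$.

Since $w!/j!\le w^{r-1}$, the expected number of witnesses is at most

$$
\sum_{j\ge1}w^{r-1}\Big(\frac{32\beta^2}h\Big)^{w}(4m)^j
=\Big(\frac{32\beta^2}h\Big)^{r-1}\sum_{j\ge1}(j+r-1)^{r-1}\Big(\frac{128\beta^2m}h\Big)^j .
$$

By assumption $128\beta^2m/h\le\frac12$. The last sum is therefore at most $Cm/h$, which proves the claim. ∎

### D. Proposition 4 and Proof

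**Proposition 4.** In the proof of Theorem 4, if $c_1$ is small enough, then (9) is at most $2e(4\ell S/q)^{\ell/2}$.

*Proof.* The fixed pre-change observations are independent of $x$ and of the hidden chain. By convexity, conditioning on more information can only increase (9).

First condition on the step numbers of all attempts. Unless time $t$ completes an attempt begun at or after $\tau$, the pair $O_t$ is uniform and independent of the observed past. In that case it contributes zero.

*Reduction to a posterior bias.* Suppose time $t$ does complete such an attempt, and put $t_0=t-\ell$. Let $v$ be the register at time $t_0$. Let $\mathcal G$ consist of

- the step numbers;
- the reference letters through time $t_0$;
- the observed letters of all attempts that meet the buffer at time $t_0$.

Given $\mathcal G$, the vector $x$ is uniform on the solutions of at most $m$ parity equations. There is one equation for each of these attempts that is complete and began at or after $\tau$. Given the step numbers, the index tuples of the equations are independent and uniform on $[h]^\ell$.

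Condition also on $O_{t_0+1},\dots,O_{t-1}$. These are uniform and independent of $(x,\mathcal G,v)$. Together with $\mathcal G$ and $v$, they determine $\Sigma_{t-1}$.

Let $J\in[h]^\ell$ be the index tuple of the current attempt, and write $x_J=\prod_{a=1}^\ell x_{J_a}$. The last label is $x_J$ times the product of the preceding $\ell-1$ labels. A sign with mean $b$ has KL divergence at most $b^2$ from a uniform sign. So (9) is at most $\mathbb E\zeta$, where

$$
\zeta=\mathbb E_J\,b_J^2,\qquad b_J=\mathbb E[x_J\mid\mathcal G,v].
$$

*A moment bound.* Put $\nu=2S$. For fixed $(\mathcal G,v)$, define $f(y)=\mathbb E_J[b_Jy_J]$. Then $\zeta=\mathbb E[f(x)\mid\mathcal G,v]$. Since $\nu$ is even, Jensen's inequality gives

$$\mathbb P(v\mid\mathcal G)\,\zeta^\nu\le\mathbb E[f(x)^\nu\mid\mathcal G],$$

with $f$ held fixed on the right.

Expand $f^\nu$ using $\nu$ independent uniform tuples, and use $|b_J|\le1$. The product of their parities has conditional mean zero unless these tuples, together with some subset of the equation tuples, use every index an even number of times.

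For even $n$, a list of $n$ uniform indices has this property with probability at most $(n-1)!!\,h^{-n/2}\le(n/h)^{n/2}$. For odd $n$ the probability is zero. Summing over the $2^S$ register values and averaging over $\mathcal G$ gives

$$
\mathbb E\zeta^\nu\le2^S\sum_{j=0}^m\binom mj\Big(\frac{\ell(j+\nu)}h\Big)^{\ell(j+\nu)/2}.
$$

Choose $c_1$ so that $\ell(m+\nu)\le h$ and $\ell e^{1+\ell/2}m/h\le\frac12$. We use $\ell\ge2$ and the two estimates

$$\frac{(j+\nu)^j}{j!}\le e^{j+\nu},\qquad\Big(1+\frac j\nu\Big)^{\ell\nu/2}\le e^{\ell j/2}.$$

They bound the $j$th term of the sum by

$$
e^\nu\Big(\frac{\ell\nu}h\Big)^{\ell\nu/2}\Big(\frac{\ell e^{1+\ell/2}m}h\Big)^j .
$$

Hence $\mathbb E\zeta^\nu\le2^{S+1}e^\nu(\ell\nu/h)^{\ell\nu/2}$. Taking $\nu$th roots, with $S+1\le\nu$ and $\ell\nu/h=4\ell S/q$, finishes the proof. ∎
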